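\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Gt}{\mathbf{G}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CD}{C\&D}
\newcommand{\pair}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{BIBO--LILO duality via the ramp response}
\author{Claude}
\date{Autonomous unpublished manuscript}

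\begin{abstract}
We give a short proof of the theorem of Schwenninger and Wierzba that BIBO
stability and $L^1$-to-$L^1$ (LILO) stability of system nodes are dual
properties. An explicit formula for the ramp response reduces it to the
elementary argument for matrices, which yields both directions, their
converses and equality of the constants at once. We also show that the
Radon--Nikod\'ym hypothesis in the original statement belongs on the dual of
the input space, and find the weakest condition on the input space that can
replace it.
\end{abstract}

\maketitle

\section{Introduction}

A linear system is bounded-input-bounded-output (BIBO) stable if the supremum
norm of its output is dominated by that of its input. For
infinite-dimensional systems with unbounded control and observation, this
property was studied by Schwenninger, Wierzba and Zwart \cite{SWZ}.
Schwenninger and Wierzba \cite{SW} then considered its counterpart for
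$L^1$-norms, called LILO stability, and showed that passing from a system node
$\Sigma$ to its dual $\Sigma^d$ exchanges the two. Each notion has a version
for smooth inputs and one for measurable inputs, and their result
\cite[Thms.~6.3~\&~6.4]{SW} has two parts.
\begin{itemize}
\item[(I)] If $\Sigma$ is $C^\infty$-LILO stable, then $\Sigma^d$ is
$C^\infty$-BIBO stable. Under a Radon--Nikod\'ym hypothesis, $\Sigma^d$ is
even $L^\infty$-BIBO stable.
\item[(II)] If $\Sigma$ is $L^\infty$-BIBO stable, then $\Sigma^d$ is
$L^1$-LILO stable.
\end{itemize}
The purpose of this note is to give a simpler proof.

The idea is visible in the finite-dimensional system $\dot x=Ax+Bu$, $y=Cx$.
Its output is $H*u$ with $H(t)=Ce^{At}B$, and the dual system has the kernel
$H^d(t)=H(t)^*$. Short pulses and Fubini's theorem show that the $L^1$-gain is
$\sup_{\|a\|\le1}\int_0^\infty\|H(t)a\|\dd t$. The identity
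\[
 \pair{a}{(H^d*v)(t)}=\int_0^t\pair{H(s)a}{v(t-s)}\dd s
\]
shows that the same number is the $L^\infty$-gain of the dual system.

For a system node the kernel $H$ need not exist, and the proof in \cite{SW},
the only one known to us, works with state trajectories instead. It derives a
Green identity from the description of the adjoint of the unbounded system
operator \cite[Lem.~6.2.14]{Sta}. This is combined, separately for (I) and
(II), with a lemma on differentiating solutions and a norming lemma for
Bochner spaces \cite[Lem.~6.8]{Wei}. The longest step is the passage from
smooth to integrable inputs \cite[Prop.~5.1]{SW}, which proves convergence of
twice integrated trajectories in a graph norm.

We replace these steps by one computation. Two integrations by parts give
$y=(R*u)''$ for every locally integrable input, where the \emph{ramp response}
$R$ is an explicit expression in bounded operators
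(Proposition~\ref{prop:ramp}). The dual node visibly has the ramp response
$R(\cdot)^*$. After mollifying $R''$, the finite-dimensional argument applies
as it stands. The resulting Theorem~\ref{thm:main} contains (I), (II) and
\cite[Prop.~5.1]{SW}. It needs only $C^\infty$-BIBO stability in (II), and in
that form both parts become equivalences with equal constants. The
characterisation in \cite{SW} for finite-dimensional input and output spaces
follows as well, see Corollary~\ref{cor:finite}.

One hypothesis has to be corrected. In the arXiv version of
\cite[Thm.~6.3]{SW} the Radon--Nikod\'ym property is imposed on the input
space $U$, whereas the proof there uses $L^1([0,t],U)^*=L^\infty([0,t],U^*)$,
which requires it of $U^*$ \cite[Thm.~IV.1.1]{DU}. We prove (I) with the
hypothesis on $U^*$. With the hypothesis on $U$ the assertion is false
(Example~\ref{ex:l1}), and Corollary~\ref{cor:sharp} identifies exactly the
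input spaces for which it holds. These additions are not needed for the proof
of the duality.

The tools we use are familiar. Integrating until a strongly continuous family
appears is the idea behind integrated semigroups \cite{Are}; for
distributional treatments of linear systems see \cite{Opm,FRR}. Making $B$ and
$C$ bounded by means of a resolvent is the device behind reciprocal systems
\cite{Cur}, and our kernel estimates are the endpoint cases of Schur's test
for operator-valued kernels, cf.\ \cite{GW}. The analogous duality for
admissible operators is treated in \cite{AS}. The closest recent work is by
Arora and Wierzba \cite{AW}. They obtain continuous dependence of the
distributional output on the input from the closed graph theorem, and test
$C^\infty$-BIBO stability on scalarised outputs. They also show that
$C^\infty$-BIBO stability implies $L^\infty$-BIBO stability for reflexive
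output spaces, but not in general.

\subsection{Notation}
Banach spaces are complex, duality pairings are bilinear, and $\Lop(U,Y)$
denotes the bounded operators from $U$ to $Y$. We write $\Cx_\alpha$ for the
half-plane $\operatorname{Re}s>\alpha$ and $\widehat f$ for the Laplace
transform of $f$. All $L^p$-spaces are Bochner spaces, and $\|\cdot\|_{p,t}$
is the $L^p$-norm on $[0,t]$. Functions on $[0,\infty)$ are extended by zero
to $\R$, so that $(f*g)(t)=\int_0^tf(t-s)g(s)\dd s$. Integrals of
operator-valued functions are taken in the strong sense.

The \emph{ramp} is $r(t)=\max\{t,0\}$. We fix non-negative mollifiers
$\rho_n\in C_c^\infty((0,1/n))$ with integral one.

\section{System nodes and stability notions}

We use the setting of \cite{SW}; see \cite[Sec.~4.7]{Sta} for background. Let
$U$, $X$, $Y$ be Banach spaces and let $A$ generate a $C_0$-semigroup $\T$ on
$X$ with growth bound $\omega(\T)$. As usual $X_1$ is the domain of $A$ and
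$X_{-1}$ the extrapolation space, to which $A$ and $\T$ are extended without
change of notation. A \emph{system node} $\Sigma=\Sigma(A,B,C,\Gt)$ consists
of $A$, operators $B\in\Lop(U,X_{-1})$ and $C\in\Lop(X_1,Y)$, and an analytic
function $\Gt\colon\Cx_{\omega(\T)}\to\Lop(U,Y)$ with
\begin{equation}\label{eq:transfer}
 \Gt(s)-\Gt(\beta)=C\left[(s\Id-A)^{-1}-(\beta\Id-A)^{-1}\right]B,
 \qquad s,\beta\in\Cx_{\omega(\T)}.
\end{equation}
We fix a real $\beta>\omega(\T)$ and put
\[
 Q=(\beta\Id-A)^{-1},\qquad B_0=QB\in\Lop(U,X),\qquad C_0=CQ\in\Lop(X,Y).
\]
For $x\in X$ and $u\in U$ with $x-B_0u\in X_1$, or equivalently $Ax+Bu\in X$,
let
\[
 \CD\begin{bmatrix}x\\u\end{bmatrix}=C(x-B_0u)+\Gt(\beta)u .
\]

The initial state is always zero. An input
$u\in L^1_{\mathrm{loc}}([0,\infty),U)$ then has the state $x=\T*Bu$, and its
\emph{output} is the $Y$-valued distribution
\begin{equation}\label{eq:output}
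 y=F'',\qquad\text{where }F=\CD\begin{bmatrix}r*x\\r*u\end{bmatrix}.
\end{equation}
That is, $y(\psi)=\int\psi''F$ for $\psi\in C_c^\infty(\R)$.\footnote{Thus $y$
equals a locally integrable function $g$ exactly when $F=r*g$. This implies
$y=g$ also for $Y^*$-valued test functions on $[0,\infty)$ or $(0,\infty)$, as
used in \cite{SWZ,SW,AW}. Our results hold under each of these conventions.}
If $u\in C_c^\infty((0,\infty),U)$, then $y$ is the continuous output
$\CD\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$ of the unique
classical solution \cite[Lem.~4.7.8]{Sta}.

\begin{definition}
Let $c>0$ and consider the estimate
\begin{equation}\label{eq:gain}
 \|y\|_{p,t}\le c\|u\|_{p,t}\qquad\text{for all }t>0.
\end{equation}
The node $\Sigma$ is \emph{$C^\infty$-BIBO stable} with constant $c$ if
\eqref{eq:gain} holds with $p=\infty$ for all $u\in C_c^\infty((0,\infty),U)$.
It is \emph{$L^\infty$-BIBO stable} with constant $c$ if, with $p=\infty$,
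every $u\in L^p_{\mathrm{loc}}([0,\infty),U)$ has an output
$y\in L^p_{\mathrm{loc}}([0,\infty),Y)$ satisfying \eqref{eq:gain}. Taking
$p=1$ instead defines \emph{$C^\infty$-LILO} and \emph{$L^1$-LILO stability}.
\end{definition}

If $A^*$ generates a $C_0$-semigroup, which is then $\T(\cdot)^*$, the
\emph{dual node} is $\Sigma^d=\Sigma(A^*,C^*,B^*,\Gt(\cdot)^*)$, with input
space $Y^*$ and output space $U^*$. (With sesquilinear pairings the transfer
function reads $\Gt(\bar s)^*$; this makes no difference at the real point
$\beta$.) The usual identifications $(X_1)^*=(X^*)_{-1}$ and
$(X_{-1})^*=(X^*)_1$ underlying this definition say that
\begin{equation}\label{eq:dualdata}
 (\beta\Id-A^*)^{-1}C^*=C_0^*,\qquad B^*(\beta\Id-A^*)^{-1}=B_0^* .
\end{equation}

\section{The ramp response}

The following computation is the only part of the proof in which the state
appears.

\begin{proposition}\label{prop:ramp}
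Let $\Sigma$ be a system node, put $k(t)=C_0\T(t)B_0$, and define the strongly
continuous function $R\colon[0,\infty)\to\Lop(U,Y)$ by
\begin{equation}\label{eq:R}
 R(t)=t\,\Gt(\beta)+(\beta t-1)k(0)+k(t)
      +\int_0^t\bigl(\beta^2(t-s)-2\beta\bigr)k(s)\dd s .
\end{equation}
Then every $u\in L^1_{\mathrm{loc}}([0,\infty),U)$ has the output $y=(R*u)''$.
If $\Sigma^d$ exists, the corresponding function for $\Sigma^d$ is
$R(\cdot)^*$.
\end{proposition}

\begin{proof}
Write $Pf=\beta f-f'$, and let $f\in W^{1,1}_{\mathrm{loc}}([0,\infty),X_{-1})$
with $f(0)=0$. Since $-AQ=\Id-\beta Q$, the function $s\mapsto\T(t-s)Qf(s)$
has the derivative $\T(t-s)(f-QPf)(s)$ in $X_{-1}$. Integration over $[0,t]$
gives
\[
 \T*f=Qf+\T*QPf .
\]
Let $w=r*u$, so that $w(0)=w'(0)=0$ and $r*x=\T*Bw$. Using the identity first
for $f=Bw$ and then for $f=B_0Pw$, we get
\[
 r*x-B_0w=\T*B_0Pw=Q\bigl(B_0Pw+\T*B_0P^2w\bigr).
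\]
The bracket takes values in $X$, so the function $F$ in \eqref{eq:output} is
\[
 F=\Gt(\beta)w+k(0)Pw+k*P^2w .
\]
As $Pw=(\beta r-1)*u$ and $P^2w=u+(\beta^2r-2\beta)*u$, this is $R*u$.
Finally, by \eqref{eq:dualdata}, passing to $\Sigma^d$ replaces $\Gt(\beta)$
and $k(t)$ in \eqref{eq:R} by their adjoints.
\end{proof}

In place of the impulse response $R''$ we use the strongly continuous kernels
\[
 H_n=R*\rho_n'',\qquad n\in\N.
\]

\begin{lemma}\label{lem:H}
Let $a\in U$, and let $u\in L^1_{\mathrm{loc}}([0,\infty),U)$ have the
output $y$.
\begin{itemize}
\item[(a)] The inputs $\rho_na$ and $\rho_n*u$ have the outputs $H_n(\cdot)a$
and $H_n*u$, respectively.
\item[(b)] $H_n*u\to y$ as distributions, and locally uniformly if
$u\in C_c^\infty((0,\infty),U)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let the two derivatives in Proposition~\ref{prop:ramp} fall on
$\rho_n$. For (b), note that $H_n*u=\rho_n''*(R*u)=\rho_n*y$, and that
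$y=R*u''$ is continuous on $\R$ if $u\in C_c^\infty((0,\infty),U)$.
\end{proof}

\section{Duality of BIBO and LILO stability}

We use the Radon--Nikod\'ym property of a Banach space $Z$ in its standard
operator form \cite[Lem.~III.1.4~\&~Thm.~III.1.5]{DU}: every bounded operator
$\Lambda\colon L^1([0,t])\to Z$ is given by $\Lambda\psi=\int_0^t\psi g$ for
some $g\in L^\infty([0,t],Z)$ with $\|g\|_{\infty,t}=\|\Lambda\|$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a system node for which $A^*$ generates a $C_0$-semigroup, and
let $(\Sigma_1,\Sigma_2)$ be either $(\Sigma,\Sigma^d)$ or
$(\Sigma^d,\Sigma)$. Denote by $U_i$, $Y_i$ and $H_{i,n}$ the input space, the
output space and the kernels of $\Sigma_i$. For $c>0$ the following are
equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_1$ is $L^1$-LILO stable with constant $c$.
\item[(ii)] $\Sigma_1$ is $C^\infty$-LILO stable with constant $c$.
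\item[(iii)] $\int_0^\infty\|H_{1,n}(s)a\|\dd s\le c\|a\|$ for all $a\in U_1$
and $n\in\N$.
\item[(iv)] $\Sigma_2$ is $C^\infty$-BIBO stable with constant $c$.
\end{enumerate}
They are implied by the following statement, and are equivalent to it if $Y_2$
has the Radon--Nikod\'ym property:
\begin{enumerate}
\item[(v)] $\Sigma_2$ is $L^\infty$-BIBO stable with constant $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (i)$\Rightarrow$(ii) and (v)$\Rightarrow$(iv) are trivial.
For (ii)$\Rightarrow$(iii), use the input $\rho_na$.

(iii)$\Rightarrow$(i). By Fubini's theorem,
\[
 \|H_{1,n}*u\|_{1,t}\le\int_0^t\int_s^t\|H_{1,n}(\tau-s)u(s)\|\dd\tau\dd s
 \le c\|u\|_{1,t}.
\]
So the operators $u\mapsto H_{1,n}*u$ from $L^1([0,t],U_1)$ to
$L^1([0,t],Y_1)$ have norm at most $c$. By Lemma~\ref{lem:H}(b) they converge
on the dense subspace $C_c^\infty((0,t),U_1)$, and hence everywhere. Thus for
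every locally integrable $u$ the sequence $H_{1,n}*u$ has a limit $g$ in
$L^1_{\mathrm{loc}}$, and $\|g\|_{1,t}\le c\|u\|_{1,t}$ for all $t$. By
Lemma~\ref{lem:H}(b) again, $g$ is the output.

(iii)$\Leftrightarrow$(iv). Each of the pairs $(U_1,Y_2)$ and $(Y_1,U_2)$
consists of a Banach space and its dual, in some order, so either member norms
the other. By Proposition~\ref{prop:ramp}, $H_{1,n}(s)$ and $H_{2,n}(s)$ are
adjoint with respect to these pairings. Hence, for $a\in U_1$ and
$v\in L^\infty_{\mathrm{loc}}([0,\infty),U_2)$,
\[
 \pair{a}{(H_{2,n}*v)(t)}=\int_0^t\pair{H_{1,n}(s)a}{v(t-s)}\dd s .
\]
The supremum of the modulus of the right-hand side over
$\|v\|_{\infty,t}\le1$ is $\int_0^t\|H_{1,n}(s)a\|\dd s$. Indeed, divide
$[0,t]$ into intervals on which the continuous function $H_{1,n}(\cdot)a$
varies by at most $\varepsilon$. On each of them let $v(t-\cdot)$ be a fixed
vector in the unit ball that norms one value of this function up to
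$\varepsilon$; the total error is at most $3\varepsilon t$. Taking also the
supremum over $\|a\|\le1$, we see that (iii) is equivalent to
\begin{equation}\label{eq:sup}
 \|(H_{2,n}*v)(t)\|\le c\|v\|_{\infty,t}
 \quad\text{for all }n\in\N,\ t>0,\
 v\in L^\infty_{\mathrm{loc}}([0,\infty),U_2).
\end{equation}
By Lemma~\ref{lem:H}, (iv) applied to the input $\rho_n*(\one_{[0,t]}v)$ gives
\eqref{eq:sup}, and letting $n\to\infty$ in \eqref{eq:sup} gives (iv).

(iv)$\Rightarrow$(v), if $Y_2$ has the Radon--Nikod\'ym property. Let
$v\in L^\infty_{\mathrm{loc}}([0,\infty),U_2)$ have the output $y$. By
\eqref{eq:sup} and Lemma~\ref{lem:H}(b),
\[
 \|y(\psi)\|\le c\|v\|_{\infty,t}\|\psi\|_{1,t},
 \qquad\psi\in C_c^\infty((-\infty,t)).
\]
So $y$ induces an operator $L^1([0,t])\to Y_2$ of norm at most
$c\|v\|_{\infty,t}$. It is therefore given on $(-\infty,t)$ by a function in
$L^\infty([0,t],Y_2)$ with the same bound. For different $t$ these functions
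agree on their common domain, which proves (v).
\end{proof}

\begin{remark}
For $(\Sigma_1,\Sigma_2)=(\Sigma,\Sigma^d)$ we have $Y_2=U^*$, and
(ii)$\Rightarrow$(iv) and (ii)$\Rightarrow$(v) are the two assertions of (I).
For $(\Sigma_1,\Sigma_2)=(\Sigma^d,\Sigma)$, the implication
(v)$\Rightarrow$(i) is (II); it needs no assumption on the spaces.
\end{remark}

\section{Finite-dimensional input and output spaces}

Condition (iii) also recovers \cite[Prop.~3.3, Thm.~4.2~\&~Cor.~4.4]{SW} and
\cite[Thms.~3.4~\&~3.5]{SWZ}.

\begin{corollary}\label{cor:finite}
Let $U$ and $Y$ be finite-dimensional and $\alpha=\max\{0,\omega(\T)\}$. Each
of the four stability properties holds for $\Sigma$ if and only if
$\Gt=\widehat h$ on $\Cx_\alpha$ for an $\Lop(U,Y)$-valued measure $h$ of
bounded total variation on $[0,\infty)$.\footnote{In \cite{SWZ,SW} the
identity is extended to $\Cx_{\omega(\T)}$ by analytic continuation, see
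\cite[Rem.~3.7]{SWZ}.} If $\Sigma^d$ exists, the same condition characterises
each of the four properties for $\Sigma^d$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only that the two outputs are given,
as in Proposition~\ref{prop:ramp}, by strongly continuous and mutually adjoint
functions. Here $R(\cdot)^*$ is continuous, so that proof applies to $R$ and
$R(\cdot)^*$ whether or not $\Sigma^d$ exists. Finite-dimensional spaces have
the Radon--Nikod\'ym property, and in either order (iii) holds for some $c$
exactly when $(H_n)$ is bounded in $L^1([0,\infty),\Lop(U,Y))$. So every
property in question is equivalent to this boundedness.

Using the resolvent identity twice in \eqref{eq:transfer} gives, for
$s\in\Cx_\alpha$,
\[
 \Gt(s)=\Gt(\beta)+(\beta-s)k(0)+(\beta-s)^2\,\widehat k(s)=s^2\widehat R(s),
\]
and hence $\widehat H_n=\widehat\rho_n\Gt$. If $(H_n)$ is bounded, a
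subsequence converges weak$^*$ to a finite measure $h$ on $[0,\infty)$, and
testing with $e^{-s\,\cdot}$ yields $\widehat h=\Gt$. Conversely, if
$\Gt=\widehat h$, then $H_n=\rho_n*h$ is bounded in $L^1$ by the total
variation of $h$.
\end{proof}

\section{The Radon--Nikod\'ym hypothesis}

The space $\ell^1$ is a separable dual and so has the Radon--Nikod\'ym
property \cite[Thm.~III.3.1]{DU}. The next example therefore shows that this
property of $U$ does not suffice in (I). Like \cite[Ex.~2.4]{AW}, it feeds a
step into a family of delays.

\begin{example}\label{ex:l1}
Let $(q_j)$ enumerate the rationals in $(0,1)$. Take $U=\ell^1$, $Y=\Cx$ and
the nilpotent left shift $\T$ on the Hilbert space $X=L^2([0,1])$. With
$\beta=0$, put
\[
 Cf=f(0),\quad B_0a=\sum_ja_j\one_{[0,q_j]},\quad B=-AB_0,\quad
 \Gt(s)a=\sum_ja_je^{-sq_j}.
\]
Since $C(s\Id-A)^{-1}f=\int_0^1e^{-s\xi}f(\xi)\dd\xi$, we have
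$\Gt(s)-\Gt(0)=-sC(s\Id-A)^{-1}B_0$, which gives \eqref{eq:transfer}. So this
is a system node, and its dual exists. Here $k(t)a=\sum_ja_jr(q_j-t)$, whence
\[
 R(t)a=\sum_ja_jr(t-q_j),\qquad H_n(t)a=\sum_ja_j\rho_n(t-q_j).
\]
Thus (iii) holds with $c=1$, and $\Sigma$ is $L^1$-LILO stable.

Now apply the input $\one_{[0,\infty)}$ to $\Sigma^d$. The $j$th coordinate of
the $\ell^\infty$-valued output is $\one_{(q_j,\infty)}$. If the output were a
locally Bochner integrable function $g$, then
$g(t)=(\one_{(q_j,\infty)}(t))_j$ for almost every $t$. For distinct
$t\in(0,1)$ these vectors have distance one, so $g$ would not be essentially
separably valued, a contradiction. Hence $\Sigma^d$ is not $L^\infty$-BIBO
stable.
\end{example}

This is the only obstruction. To see this we use two theorems of Bessaga and
Pe{\l}czy\'nski \cite{BP}; see also \cite[Ch.~V]{Die}.
\begin{itemize}
\item[(BP1)] If $Y$ has no subspace isomorphic to $c_0$, then every series in
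$Y$ whose finite subsums form a bounded set converges.
\item[(BP2)] If $U^*$ has a subspace isomorphic to $c_0$, then $U$ has a
complemented subspace isomorphic to $\ell^1$.
\end{itemize}
The next result extends \cite[Thm.~2.8]{AW}, where $Y$ is reflexive. The
absence of $c_0$ plays a similar role in Baillon's theorem on maximal
regularity, cf.\ \cite{JSW}.

\begin{proposition}\label{prop:c0}
Let $\Sigma$ be $C^\infty$-BIBO stable with constant $c$, and suppose that $Y$
has no subspace isomorphic to $c_0$. Then $\Sigma$ is $L^\infty$-BIBO stable
with constant $c$.
\end{proposition}

\begin{proof}
Fix $t>0$. Let $V$ be the space of those $u\in L^\infty([0,t],U)$ for which
$R*u=r*Su$ on $[0,t]$ for some $Su\in L^1([0,t],Y)$. The function $Su$ is
unique and depends linearly on $u$. Since $H_n*u=\rho_n*Su\to Su$ in $L^1$,
and $\|H_n*u\|_{\infty,t}\le c\|u\|_{\infty,t}$ by Lemma~\ref{lem:H}(a), we
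have $\|Su\|_{\infty,t}\le c\|u\|_{\infty,t}$. It remains to show that
$V=L^\infty([0,t],U)$.

We claim that $u=\sum_ju_j$ belongs to $V$ whenever $u_j\in V$ and
$\sum_j\|u_j(s)\|\le M$ for some $M$ and almost every $s$. Indeed, outside a
single null set we have $\|\sum_{j\in J}Su_j(s)\|\le cM$ for all finite
$J\subset\N$, so $\sum_jSu_j(s)$ converges by (BP1). By dominated convergence
both series converge in $L^1$, and therefore $R*u=r*\sum_jSu_j$.

Let $a\in U$. As $V$ contains $C_c^\infty((0,t),U)$, the claim and a partition
of unity give $\one_Oa\in V$ for every open $O\subset(0,t)$. A measurable set
$E\subset(0,t)$ is, up to a null set, the intersection of a decreasing
sequence of open sets $O_j\subset(0,t)$. Writing
$\one_E=\one_{O_1}-\sum_j(\one_{O_j}-\one_{O_{j+1}})$, we get $\one_Ea\in V$.
By the claim, $V$ then contains all bounded, countably valued measurable
functions. These are dense in $L^\infty([0,t],U)$, so every element of that
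space is a sum of such functions $u_j$ with $\sum_j\|u_j\|_{\infty,t}<\infty$.
One more application of the claim completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
For a Banach space $U$ the following are equivalent:
\begin{itemize}
\item[(a)] Whenever a $C^\infty$-LILO stable system node with input space $U$
has a dual node, that dual is $L^\infty$-BIBO stable.
\item[(b)] $U$ has no complemented subspace isomorphic to $\ell^1$.
\end{itemize}
\end{corollary}

\begin{proof}
If (b) holds, then (a) follows from Theorem~\ref{thm:main}, (BP2) and
Proposition~\ref{prop:c0}. If (b) fails, there are $\pi\in\Lop(U,\ell^1)$ and
$\iota\in\Lop(\ell^1,U)$ with $\pi\iota=\Id$. Replacing $B$ and $\Gt$ in
Example~\ref{ex:l1} by $B\pi$ and $\Gt(\cdot)\pi$ gives an $L^1$-LILO stable
node with input space $U$, whose dual has the ramp response
$\pi^*R(\cdot)^*$. If the output of this dual for the input
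$\one_{[0,\infty)}$ were a locally integrable function $g$, then $\iota^*g$
would be the output in Example~\ref{ex:l1}, which is impossible.
\end{proof}

\section{Outlook}

The duality of BIBO and LILO stability is a statement about a pair of adjoint
convolution kernels, and the state space is needed only to produce them. In
particular, condition (iii) characterises LILO stability of any system node by
its responses to the pulses $\rho_na$, because the equivalence of (i)--(iii)
does not involve the dual node. It may serve as a substitute for the measure
in Corollary~\ref{cor:finite} when the input or output space is
infinite-dimensional. Verifying it still requires $L^1$-estimates in the time
domain, and it would be useful to have conditions on $\Gt$ that guarantee such
estimates for concrete boundary control systems.

\end{document}
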